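\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Top}{Top}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\eps}{\varepsilon}

\title{Noise Thresholds for Top-$k$ Recovery over All\\ Centrality Measures in Stochastic Block Models}
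\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centrality rankings are often computed from a noisy copy of a network, and their stability is usually studied one measure at a time. We ask how much noise the top-$k$ set can withstand when both the centrality measure and the estimator are chosen as favorably as possible. We answer this for fixed $k$ in Erd\H{o}s--R\'enyi graphs, and in stochastic block models with blocks of linear size and edge probabilities of a common order $p$. We assume that either $n^{-1+\gamma}\le p\le 1/2$ for a fixed $\gamma>0$, or $1\ll np\le e^{\sqrt{\log n}}$. Edges are added and deleted independently, with probabilities $\alpha$ and $\beta$. We prove that some centrality admits consistent top-$k$ recovery if and only if $(\beta+\alpha/p)D_n\to0$, where $D_n$ measures how small and how rare a subgraph of the network can be at the same time. When $\log(1/p)=O(\sqrt{\log n})$, the threshold is $1/\log n$ and no measure improves on the order of noise tolerated by degree. At the smaller densities considered, more noise can be tolerated by ranking only the nodes that lie in rare subgraphs. For $p=n^{-a}$ with $0<a<1$, the answer depends on the arithmetic of $a$. Every vanishing noise level can be tolerated exactly when $a$ is rational, while for a quadratic irrational the threshold is $\sqrt{\log\log n/\log n}$.

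\vspace{0.1in}
\noindent\textbf{Keywords:} centrality; Diophantine approximation; noise sensitivity; noisy networks; top-$k$ nodes
\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who wants the few most important nodes of a network can choose among degree, eigenvector, closeness and betweenness centrality, PageRank, and many learned scores. Since the recorded edges are rarely exact, it is natural to prefer a measure whose leading nodes do not change under small errors. Measures have been compared from this point of view by simulation on random graphs \citep{BCK} and by deterministic perturbation bounds \citep{SR}.

\citet{SK} recently posed the matter as a recovery problem under the edge-flip model of \citet{CKY}. They gave conditions for recovering the top-$k$ set under degree and eigenvector centrality, and found that degree ranking is stable in preferential attachment networks but fragile in dense Erd\H{o}s--R\'enyi (ER) graphs. They left other centralities, in particular those based on distances, for future work. Their negative results concern one measure and one estimator. This leaves open whether the fragility belongs to degree or to the network: in a network without hubs, is there \emph{any} way to single out $k$ nodes that survives noise?

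The relevant tools come from the theory of noise sensitivity \citep{BKS}. \citet{BM} bounded the probability that two parties holding correlated unbiased bits agree on a nearly uniform output. For $\ER(n,1/2)$ with symmetric flips, their bound already shows that no plug-in choice of a single node withstands noise of larger order than $1/\log n$. The argument uses classical hypercontractivity, which is too weak at polynomially small edge probabilities. In that range, \citet{Fri} showed that coarse thresholds of graph properties come from bounded subgraphs and occur at rational exponents, a distinction that also appears in the zero--one law of \citet{SS}. \citet{LS} studied the noise sensitivity of containing a given subgraph, and \citet{KLLM} proved the hypercontractive inequality for biased measures that we use. To our knowledge, the largest noise level under which nodes can be selected stably has not been determined for sparse random graphs.

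In this paper we determine that level up to constant factors, for ER graphs and block models in the density ranges of Assumption~\ref{asm:density}. Throughout, $\Ab$ is the latent network and $\Yb$ is the observed one.

\subsection*{A Motivating Example}

Let $\Ab\sim\ER(n,p)$ with $p=n^{-2/3}$, and suppose that the noise removes a fraction $\eps\to0$ of the edges and inserts about as many. The node of largest degree has won a close contest among $n$ candidates, and it is lost once $\eps\gg1/\log n$. At this density, however, the expected number of copies of $K_4$ is about $1/24$. When a copy exists, its four nodes are distinguished by only six edges, and they remain so with probability $1-O(\eps)$. Ranking just these nodes by degree is far more stable than ranking all nodes.

The example suggests two costs. A subgraph with $m$ edges is destroyed with probability about $\eps m$, and a degree contest among $N$ candidates is stable when $\eps\log N$ is small. We show that balancing these costs is optimal among all ways of choosing nodes. A subgraph with $v$ vertices and $m$ edges has roughly $n^vp^m$ copies, so the best balance depends on how well $\log(1/p)/\log n$ is approximated by fractions $v/m$. Table~\ref{tab:values} lists some of the resulting thresholds.

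\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Edge probability $p$ & Some top-$k$ set is recoverable if and only if\\
\midrule
$1/2$ & $\eps\ll 1/\log n$\\
$n^{-1/2}\log n$ & $\eps\ll 1/\log\log n$\\
$n^{-1/2}$ & $\eps\ll 1$\\
$n^{-1/2}/\log n$ & $\eps\ll \log\log n/\log n$\\
$n^{-1/\sqrt2}$ & $\eps\ll \sqrt{\log\log n/\log n}$\\
$(\log n)/n$ & $\eps\ll 1/\log\log n$\\
\bottomrule
\end{tabular}
\caption{Optimal thresholds over all centralities and all estimators, for fixed $k$.}
\label{tab:values}
\end{table}

\paragraph{Contributions.}
The following results hold for fixed $k$ under Assumptions~\ref{asm:model} and~\ref{asm:density}. They are expressed through a relative noise level $\eps_n$ and a subgraph parameter $D_n$.
\begin{itemize}
\item \textbf{A centrality of optimal stability.} Whenever $\eps_nD_n\to0$, degree restricted to a suitable set of nodes has a top-$k$ set that the plug-in estimator recovers exactly.
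\item \textbf{Impossibility for every centrality and estimator.} If $\eps_nD_n\not\to0$, no top-$k$ set can be recovered consistently. If $\eps_nD_n\to\infty$, then with high probability not even one of its nodes is found. This includes closeness and betweenness.
\item \textbf{When degree is optimal.} In ER graphs with polynomially large mean degree, degree centrality is optimal in order if $\log(1/p)=O(\sqrt{\log n})$, and it is suboptimal if $\log(1/p)\gg\sqrt{\log n}$.
\item \textbf{Explicit thresholds.} We evaluate $D_n$ in several regimes. It is not monotone in the density, and at $p=n^{-a}$ it is governed by the rational approximations of $a$.
\end{itemize}

Section~\ref{sec:theory} states the general theorems, Section~\ref{sec:regimes} evaluates the threshold, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Theoretical Results for General Centrality Measures}\label{sec:theory}

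Fix an integer $k\ge1$ and a constant $\gamma\in(0,1)$, and let $p=p_n$. Networks are simple graphs on $[n]=\{1,\dots,n\}$.

\begin{asm}[Network model]\label{asm:model}
The nodes are partitioned into blocks of size at least $\gamma n$. The edges of $\Ab$ are independent, and $p_{ij}=\bbP(A_{ij}=1)$ depends only on the blocks of $i$ and $j$ and satisfies $\gamma p\le p_{ij}\le p$.
\end{asm}

\begin{asm}[Density]\label{asm:density}
Either (a) $n^{-1+\gamma}\le p\le1/2$, or (b) $np\to\infty$ and $\log(np)\le\sqrt{\log n}$.
\end{asm}

The model $\ER(n,p)$ is the case of a single block with $p_{ij}=p$. Given $\Ab$, the entries $Y_{ij}$, $i<j$, are independent, with
\[
\bbP(Y_{ij}=1\mid A_{ij}=0)=\alpha_n,\qquad \bbP(Y_{ij}=0\mid A_{ij}=1)=\beta_n,\qquad \alpha_n+\beta_n<1 .
\]
The \emph{relative noise level} is
\[
\eps_n:=\beta_n+\alpha_n/p .
\]
Up to constants, it is the number of errors per true edge.

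A \emph{centrality} is any map that assigns real scores $c_1(G),\dots,c_n(G)$ to each graph $G$ on $[n]$ and ignores labels, meaning that $c_{\pi(i)}(\pi G)=c_i(G)$ for all permutations $\pi$. It may depend on $n$ and on the model parameters. We write $S_k$ and $\widetilde S_k$ for the sets of $k$ nodes with the highest scores in $\Ab$ and in $\Yb$, with ties broken uniformly and independently. An \emph{estimator} $\widehat S_k$ is any $k$-set computed from $\Yb$, possibly at random and with knowledge of the blocks and all parameters. Probabilities are over both the network and the noise.

For a graph $F$ with $v\ge1$ vertices and $m$ edges, let
\[
\lambda(F):=\frac{n^vp^m}{|\Aut F|},\qquad \operatorname{cost}(F):=\max\{m,\ \log\lambda(F)\}.
\]
For the small graphs that matter here, $\lambda(F)$ is asymptotic to the expected number of copies of $F$ in $\ER(n,p)$. Copies need not be induced. We call $F$ an \emph{$R$-landmark} if its cost is at most $R$, and define
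\begin{equation}\label{eq:D}
\kappa(G):=\min_{F\subseteq G}\operatorname{cost}(F),\qquad
D_n:=\min\bigl\{R:\ \bbP\bigl(\kappa(\ER(n,p))\le R\bigr)\ge\tfrac12\bigr\}.
\end{equation}
Thus $D_n$ is the median cost of the cheapest landmark. A single vertex has cost $\log n$, and $1\le D_n\le\log n$ for $n\ge3$.

\subsection{Exact recovery}

A \emph{filter} is a map $G\mapsto W(G)\subseteq[n]$ with $W(\pi G)=\pi W(G)$. Writing $d_i(G)$ for the degree of $i$, the corresponding \emph{filtered degree centrality} is
\[
c_i(G)=(1+d_i(G))\,\bone\{i\in W(G)\}.
\]
We use three filters. The trivial filter $W(G)=[n]$ gives the ordinary degree ranking. The \emph{triangle filter} keeps the nodes that lie in a triangle.

The third is the \emph{landmark filter} with parameter $R$. Call $F$ \emph{primitive} if it has no isolated vertices and no subgraph formed by a nonempty set of its edges has a smaller value of $\lambda$. List the primitive $R$-landmarks, up to isomorphism, in any fixed order $F_1,F_2,\dots$. Mark all copies of $F_1$ in $G$, then all copies of $F_2$, and so on, until the marked copies cover at least $k$ nodes or the list ends. Then $W(G)$ is the set of covered nodes.

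\begin{thm}[Recovery below the threshold]\label{thm:upper}
Under Assumptions~\ref{asm:model} and~\ref{asm:density}, if $\eps_nD_n\to0$, then there is a filtered degree centrality, using one of these three filters for each $n$, such that
\[
\bbP(\widetilde S_k=S_k)\to1 .
\]
\end{thm}

The case of the trivial filter is worth stating separately.

\begin{prop}[Degree centrality]\label{prop:degree}
Under Assumptions~\ref{asm:model} and~\ref{asm:density}(a), if $\eps_n\log n\to0$, then degree centrality satisfies $\bbP(\widetilde S_k=S_k)\to1$.
\end{prop}

\subsection{Infeasibility regime}

\begin{thm}[Infeasibility for all centralities]\label{thm:lower}
Under Assumptions~\ref{asm:model} and~\ref{asm:density}, for every $\eta\in(0,1)$ there is $\zeta=\zeta(\gamma,k,\eta)>0$ such that, for all large $n$, every centrality and every estimator satisfy
\[
\left(\frac{\bbE|\widehat S_k\cap S_k|}{k}\right)^2\le\eta+(1-\eta)(1+\eps_nD_n)^{-\zeta}.
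\]
In particular, if $\eps_nD_n\to\infty$, then $\bbP(\widehat S_k\cap S_k=\emptyset)\to1$.
\end{thm}

Together, the two theorems give our main result.

\begin{coro}[Optimal threshold]\label{cor:main}
Under Assumptions~\ref{asm:model} and~\ref{asm:density}, there exist centralities and estimators with $\bbP(\widehat S_k=S_k)\to1$ if and only if $\eps_nD_n\to0$.
\end{coro}

\begin{rmk}[Scope]
Theorem~\ref{thm:lower} requires no locality, continuity or monotonicity. It applies to eigenvector centrality, PageRank, closeness and betweenness, with any label-free convention for disconnected graphs, and to the output of any permutation-equivariant neural network. Since $D_n$ depends only on $n$ and $p$, community structure of the kind in Assumption~\ref{asm:model} does not change the threshold.
\end{rmk}

\begin{rmk}[Why landmarks are unavoidable]
Expand the indicator of $\{i\in S_k\}$ in the Fourier basis, which is indexed by edge sets. If $S_k$ is recoverable, much of the Fourier weight lies on sets with $O(1/\eps_n)$ edges. Symmetry and hypercontractivity force these sets to contain landmarks. A landmark in the Fourier expansion need not occur in the network, so the main step (Lemma~\ref{lem:amplify}) converts it into one that does occur, at a constant multiple of the cost.
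\end{rmk}

\section{Consequences for Canonical Density Regimes}\label{sec:regimes}

\subsection{Dense networks and the optimality of degree}

\begin{thm}\label{thm:dense}
Suppose that Assumption~\ref{asm:density}(a) holds.
\begin{enumerate}
\item[(i)] If $\log(1/p)\le(\log n)^{2/3}$, then
$D_n\asymp\min\bigl\{\log n,\ (\log n/\log(1/p))^2\bigr\}$.
\item[(ii)] If $\log(1/p)\gg\sqrt{\log n}$, then $D_n=o(\log n)$.
\item[(iii)] If $\Ab\sim\ER(n,p)$ and $1/\log n\ll\eps_n\ll1$, then under degree centrality every estimator has $\bbP(\widehat S_k\cap S_k=\emptyset)\to1$.
\end{enumerate}
\end{thm}

By part (i) and Proposition~\ref{prop:degree}, when $\log(1/p)=O(\sqrt{\log n})$ the degree ranking is consistent at every noise level at which any ranking is. By parts (ii) and (iii), this fails in ER graphs satisfying Assumption~\ref{asm:density}(a) as soon as $\log(1/p)\gg\sqrt{\log n}$.

\begin{rmk}[Comparison with the earlier ER bound]
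Theorem~6 of \citet{SK} asserts that degree ranking fails in dense ER graphs once $\alpha_n$ or $\beta_n$ is $\gg(\log n)^{-2}$. Proposition~\ref{prop:degree} shows that this cannot hold when both are $o(1/\log n)$. The proof there applies a worst-case bound, attained by a degree sequence with many ties, to a typical ER degree sequence. The scale $1/\log n$ that follows from their Theorem~8 is the correct one.
\end{rmk}

\subsection{Polynomial densities}

A real number $a$ is \emph{badly approximable} if there is $c>0$ with $|v-am|\ge c/m$ for all integers $v$ and $m\ge1$. All quadratic irrationals have this property.

\begin{thm}\label{thm:arith}
Fix $a\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $p=n^{-a}$. Then $D_n$ is bounded if $a$ is rational, and $D_n\to\infty$ if $a$ is irrational.
\item[(ii)] Let $p=n^{-a}$. If $a$ is badly approximable, then $D_n\asymp\sqrt{\log n/\log\log n}$. For Lebesgue-almost every $a$, and for every algebraic irrational $a$, we have $D_n=(\log n)^{1/2+o(1)}$.
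\item[(iii)] Let $a$ be rational and $p=n^{-a}(\log n)^b$ with $b\ne0$ fixed. Then
\[
D_n\asymp
\begin{cases}
\log\log n, & b>0,\\
\min\{(\log n)^{|b|/(1-a)},\ \log n/\log\log n\}, & b<0.
\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{rmk}[Asymmetry around a rational exponent]
Slightly above $n^{-a}$, small subgraphs with $v=am$ become more numerous, and it is cheap to choose among their copies by degree. Slightly below $n^{-a}$ they disappear, and much larger subgraphs must take their place.
\end{rmk}

\subsection{Sparse networks}

\begin{thm}\label{thm:sparse}
Under Assumption~\ref{asm:density}(b), $D_n\asymp\log(np)$. If also Assumption~\ref{asm:model} holds and $\eps_n\log(np)\to0$, then the triangle filter gives $\bbP(\widetilde S_k=S_k)\to1$.
\end{thm}

In this range, an optimal ranking is easy to compute and needs no tuning: discard the nodes that lie in no triangle and rank the others by degree.

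\section{Discussion and Conclusions}\label{sec:discussion}

In the models studied here, the best possible stability of a top-$k$ set is determined by the small rare subgraphs of the network. Global information, such as eigenvectors or shortest paths, cannot improve its order, and neither can a better estimator.

The results have several limits. Mean degrees that are subpolynomial but larger than $e^{\sqrt{\log n}}$ are not covered, because the gain from enlarging a landmark in Lemma~\ref{lem:dense} degenerates there. Bounded mean degree, growing $k$ and heavy-tailed models are not covered either. The landmark filter uses the value of $p$, and we do not claim that it can be computed in polynomial time. Its role is to show that the lower bound is attained; whether it expresses a useful notion of importance depends on the application. Finally, Theorem~\ref{thm:lower} limits the tolerance of each classical measure, but a given measure may tolerate less. It would be interesting to know whether closeness or betweenness ever outperforms degree in these models.

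\appendix
\section*{Appendix}

Appendix~\ref{app:main} proves the theorems, using lemmas that are proved in Appendix~\ref{app:lemmas}.

We write $L=\log n$ and $\ell=\log(1/p)$, drop the subscript from $\alpha_n,\beta_n,\eps_n,D_n$, and take $n$ large. ``Whp'' means with probability $1-o(1)$. The true and noisy degrees are $d_i$ and $\tilde d_i$. Graphs on $[n]$ are identified with their edge sets, and $\lambda$ and $\kappa$ are always computed with the value $p$.

Edgeless graphs on at most $n$ vertices have $\lambda\ge n$, and deleting isolated vertices does not increase $\lambda$. Hence, if $\kappa(G)\le R<L$, then $G$ contains a primitive $R$-landmark, which has $1\le m\le R$ edges and $v\le2R$ vertices.

For $v\ge1$ put $x(v,m):=\log(n^vp^m)=vL-m\ell$. For $m\ge1$ and $\rho=m/v$, put
\begin{equation}\label{eq:Theta}
\Theta(v,m):=\Bigl(\frac nv\Bigr)^{v/m}\frac{v^2p}{m}
=e^{x(v,m)/m}\Bigl(\frac v\rho\Bigr)^{1-1/\rho}\rho^{-1/\rho}.
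\end{equation}
We apply $x$ and $\Theta$ to a graph through its numbers of vertices and edges. If $v\le m\le\binom v2$, then $1\le\rho\le v/2$ and $\rho^{-1/\rho}\ge1/2$, so
\begin{equation}\label{eq:Theta2}
\tfrac12e^{x/m}\le\Theta\le v\,e^{x/m}.
\end{equation}
A measure $\nu$ on graphs on $[n]$ is \emph{spread} if $\nu(H:H\supseteq T)\le(4p)^{|T|}$ for every edge set $T$, including $T=\emptyset$. The law of $\ER(n,p)$ is spread.

\section{Proofs of Main Theorems}\label{app:main}

\subsection{General results (Section~\ref{sec:theory})}

\subsubsection{Proof of Proposition~\ref{prop:degree}}

Apply Lemma~\ref{lem:filter} with $W(G)=[n]$ and $R=L$. All nodes are typical whp by \eqref{eq:typical}, and \eqref{eq:robust} is trivial. \qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Under Assumption~\ref{asm:density}(b), the result is contained in Theorem~\ref{thm:sparse}. Assume (a), and choose $R=R_n$ with $R/D\to\infty$ and $\eps R\to0$. For those $n$ with $R>\gamma L/30$, use degree and Proposition~\ref{prop:degree}. We may therefore assume $R\le\gamma L/30$ and use the landmark filter. Steps 1--3 verify the hypotheses of Lemma~\ref{lem:filter}, whose notation we adopt. Put $J=2^{k^2}$.

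\paragraph{Step 1: At least $k$ nodes are covered.}
Form $\Ab'$ by keeping each edge of $\Ab$ independently with probability $1/2$. It stochastically dominates $\ER(n,\gamma p/2)$. Lemma~\ref{lem:amplify}, applied to the law of $\ER(n,p)$ at level $D$, gives $\bbP(\kappa(\Ab')>R)\to0$. If $|W(\Ab)|<k$, then all primitive $R$-landmarks of $\Ab$ lie within fewer than $k$ nodes, and $\Ab'$ loses every edge among these nodes with probability at least $1/J$. Thus
\[
\bbP(|W(\Ab)|<k)\le J\,\bbP(\kappa(\Ab')>R)\to0 .
\]

\paragraph{Step 2: Few copies are marked.}
Let $G$ have independent edges with probabilities at most $2p$. Let $X_j$ count the copies of $F_j$ in $G$, and let $\cA_j$ be the decreasing event that the copies of $F_1,\dots,F_{j-1}$ cover fewer than $k$ nodes. The number of marked copies is $N(G)=\sum_jX_j\bone_{\cA_j}$.

Fix a copy $\phi$ of $F_j$ in $K_n$. Raising the edge probabilities from $p$ to $2p$ multiplies each term of $\bbE[X_j\mid\phi\subseteq G]$ by at most $2^R$. Since $F_j$ is primitive, Lemma~\ref{lem:counts}(ii) gives
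\[
\bbE[X_j\mid\phi\subseteq G]\le2^R(e^R+2\cdot4^R)\le M:=3\cdot8^R .
\]
Given $\phi\subseteq G$, the other edges are independent, so an increasing and a decreasing function of them are nonpositively correlated \citep{Har}. Summing over $\phi$ gives $\bbE[X_j^2\bone_{\cA_j}]\le M\,\bbE[X_j\bone_{\cA_j}]$. By Cauchy--Schwarz,
\[
\bbE[X_j\bone_{\cA_j}]\le M\,\bbP(X_j>0,\cA_j).
\]
At most $J$ of the events on the right occur together, because all but the last of the corresponding graphs $F_j$ have fewer than $k$ vertices. Therefore
\begin{equation}\label{eq:marked}
\bbE N(G)\le JM .
\end{equation}
In particular, $\bbE|W(\Ab)|\le2RJM=o(e^{3R})$. The event that $\phi$ contains an atypical node is increasing. By Harris's inequality and \eqref{eq:typical}, the expected number of marked copies in $\Ab$ with such a node is at most $4Re^{-8R}JM\to0$. With Step 1, this gives $\bbP(\cE)\to1$.

\paragraph{Step 3: A few added edges do not change the filter.}
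Let $\theta=(np)^{-1/3}$, take an independent $Z\sim\ER(n,\theta p)$, and put $\Ab^+=\Ab\cup Z$. Let $\cB$ be the event that some marked copy of $\Ab^+$ is not contained in $\Ab$. Given $\Ab^+$, each of its edges is absent from $\Ab$ with probability at most $\theta/\gamma$. So \eqref{eq:marked} gives $\bbP(\cB)\le RJM\theta/\gamma$. Off $\cB$, the marking procedure runs identically on all graphs between $\Ab$ and $\Ab^+$.

A typical node $i$ has at least $\gamma n/4$ non-neighbors in its block. Since $n\theta p=(np)^{2/3}\gg B$, the graph $Z$ joins $i$ to at least $3B$ of them, except with conditional probability at most $1/n$. Choosing $t$ of these edges uniformly realizes $\Ab^{i,t}$ between $\Ab$ and $\Ab^+$. The sum in \eqref{eq:robust} is therefore at most
\[
e^{3R}\bigl(\bbP(\cB)+1/n\bigr)=O(e^{6R}n^{-\gamma/3})=o(1).
\]

\paragraph{Step 4: Comparison of the two graphs.}
Let $j(G)$ be the index at which marking stops. Given $\Ab$ and $S_k\subseteq W(\Ab)$, choose a marked copy through each node of $S_k$. These copies have at most $kR$ edges, so they survive in $\Yb$ with probability at least $1-kR\beta\to1$. In that case $j(\Yb)\le j(\Ab)$ and $|W(\Yb)|\ge k$, so $\widetilde S_k\subseteq W(\Yb)$.

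Conversely, given $\Yb$ and $\widetilde S_k\subseteq W(\Yb)$, choose a marked copy of $\Yb$ through each node of $\widetilde S_k$. Each of their edges is absent from $\Ab$ with conditional probability at most $\alpha/(\gamma p(1-\beta))=O(\eps)$. So whp these copies lie in $\Ab$, and $j(\Ab)\le j(\Yb)$.

Thus whp $j(\Ab)=j(\Yb)$, and both $S_k$ and $\widetilde S_k$ lie in $W(\Ab)\cap W(\Yb)$. By Lemma~\ref{lem:filter}, whp the nodes of $S_k$ have strictly larger noisy degrees than all other nodes of this intersection. Hence $\widetilde S_k=S_k$ whp. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $\nu$ be the spectral measure of Lemma~\ref{lem:spectral}. We claim that, for some $\zeta>0$ and all large $n$,
\begin{equation}\label{eq:lowlevel}
\nu(|H|\le\zeta D)\le\eta,
\end{equation}
uniformly over centralities. Put $s=\zeta D$. If $s<1$, the claim follows from Lemma~\ref{lem:spectral}(i). Otherwise, Lemma~\ref{lem:spectral}(ii) provides $C'=C'(\gamma,k,\eta)\ge1$ with $\nu(|H|\le s,\ \kappa(H)>C's)\le\eta/2$. So if \eqref{eq:lowlevel} fails, then
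\[
\nu(\kappa(H)\le C'\zeta D)\ge\eta/2 .
\]
Under Assumption~\ref{asm:density}(a), Lemma~\ref{lem:amplify} then gives $D\le CC'\zeta D$, which is false for small $\zeta$. Under (b), we have $D\le3\log(np)$, and the display contradicts \eqref{eq:sparse} below if $\zeta\le1/(6C')$. This proves the claim.

The measure $\nu$ has mass at most $1$, and $(1+\eps)^D\ge1+\eps D$ because $D\ge1$. The theorem now follows from \eqref{eq:lowlevel} and Lemma~\ref{lem:spectral}(iii). \qed

\subsection{Explicit thresholds (Section~\ref{sec:regimes})}

We use two criteria under Assumption~\ref{asm:density}(a). The first is Lemma~\ref{lem:dense} with $\eta=1/2$. The second follows from Lemma~\ref{lem:counts}(i) and the bound $\log\lambda(F)\ge x-v\log v$.
\begin{itemize}
\item[(U)] If $1\le m\le\binom v2$ and $\Theta(v,m)\ge1/200$, then $D\le C(\gamma)\max\{m,x(v,m)\}$.
\item[(L)] Let $1\le R<L$. Suppose that every graph with $1\le m\le R$ and $v\le2R$ has either $x>R+v\log v$, or both $m\ge v$ and $\Theta<1/200$. Then $D>R$.
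\end{itemize}

\subsubsection{Proof of Theorem~\ref{thm:dense}}

(i) Let $R=\frac19\min\{L,(L/\ell)^2\}$. A graph as in (L) has $m\ell\le v\sqrt m\,\ell\le vL/3$, so $x\ge2vL/3>R+v\log v$. Hence $D>R$. For the upper bound, recall that $D\le L$, and take $v=\lceil3L/\ell\rceil$ and $m=\lfloor vL/\ell\rfloor$. Then $v\le m\le\binom v2$ and $0\le x<\ell\le(L/\ell)^2$. By \eqref{eq:Theta2} and (U), $D=O((L/\ell)^2)$.

(ii) Fix $\delta>0$, and take $v=\lceil\delta\ell\rceil$ and $m=\lceil vL/\ell\rceil\sim\delta L$. Then $-1/\delta\le x/m\le0$, $1-1/\rho\ge\gamma$ and $v/\rho\sim\delta\ell^2/L\to\infty$. So $\Theta\to\infty$ by \eqref{eq:Theta}, and (U) gives $D\le2C(\gamma)\delta L$. Now let $\delta\to0$.

(iii) We use the following fact \citep[Chapter~3]{Bol}. If $nq(1-q)\gg L^3$, then each of the $k$ largest degrees of $\ER(n,q)$, standardized by the binomial mean and variance, equals $u_n+O_P(L^{-1/2})$, where $u_n=\sqrt{2L}-\log L/(2\sqrt{2L})$. This applies to $\Ab$ and to $\Yb$, which is an ER graph of density $(1+o(1))p$.

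Let $z_i,\tilde z_i$ be the standardized degrees, and let $r$ be the correlation of $A_{ij}$ and $Y_{ij}$. By \eqref{eq:corr}, $0<r\le1-\eps/3$. We have $\bbE[z_i\mid\Yb]=r\tilde z_i$. Given $\Yb$, an observed edge is false with probability $O(\eps)$ and an observed non-edge is false with probability $O(\eps p)$. So whp $\Var(z_i\mid\Yb)=O(\eps)$ for all $i$. Every $i\in\widehat S_k$ therefore has
\[
z_i\le u_n-\eps u_n/3+O_P\bigl(\sqrt\eps+L^{-1/2}\bigr).
\]
Since $\eps L\to\infty$, the term $\eps u_n$ dominates the error, and whp $i\notin S_k$. \qed

\subsubsection{Proof of Theorem~\ref{thm:arith}}

Assumption~\ref{asm:density}(a) holds with $\gamma=(1-a)/2$. For $p=n^{-a}L^b$ we have $x=(v-am)L+bm\log L$.

(i) If $a$ is rational, apply (U) to a fixed pair with $v=am$ and $m\le\binom v2$, for which $x=0$. If $a$ is irrational and $R$ is fixed, every pair in (L) has $|x|\ge cL$ for some $c>0$. Negative $x$ forces $m>v$, and then $\Theta\to0$ by \eqref{eq:Theta2}. So $D>R$ for large $n$.

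(ii) Suppose that $|v-am|\ge cm^{-\tau}$ for all integers $v$ and $m\ge1$, where $\tau\ge1$. We show that
\begin{equation}\label{eq:dioph}
(L/\log L)^{1/(1+\tau)}\lesssim D\lesssim(L/\log L)^{\tau^2/2}.
\end{equation}
This suffices. For badly approximable $a$ one may take $\tau=1$. Every $\tau>1$ is allowed for almost all $a$, by the Borel--Cantelli lemma, and for algebraic irrationals, by the theorem of \citet{Roth}.

Let $R=c'(L/\log L)^{1/(1+\tau)}$ with $c'$ small. Every pair in (L) has $|x|\ge cLR^{-\tau}\ge4R\log L$. Positive values exceed $R+v\log v$, and negative values give $m>v$ and $\Theta\le2RL^{-4}$. This proves the lower bound.

The continued fraction convergents $v_j/m_j$ of $a$ lie alternately above and below $a$, and satisfy $|v_j-am_j|<1/m_{j+1}$. Hence $m_{j+1}\le m_j^\tau/c$. Put $m_*=2\sqrt{L/((1-a)\log L)}$. One of the first two convergents with denominator at least $m_*$ has $v<am$, and it satisfies $m_*\le m=O(m_*^{\tau^2})$. For this pair,
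\[
0>\frac xm\ge-\frac{L}{m_*^2}=-\frac{1-a}{4}\log L,
\qquad
\Bigl(1-\frac1\rho\Bigr)\log v\ge\Bigl(\frac{1-a}{2}-o(1)\Bigr)\log L .
\]
As $\rho\to1/a$, we get $\Theta\to\infty$, and (U) gives the upper bound in \eqref{eq:dioph}.

(iii) Since $a$ is rational, either $v=am$ or $|v-am|\ge c$ for a constant $c>0$.

Let $b>0$. The fixed pair from (i) has $0<x=O(\log L)$, so $D=O(\log L)$. Take $R=(b/2)\log L$ in (L). Pairs with $v\ne am$ are handled as for irrational $a$ in (i). Pairs with $v=am$ have $x-v\log v\ge m(b\log L-\log R)>R$. Hence $D>R$.

Let $b<0$. If $v=am$, then $x<0$ and $\Theta=av^{1-a}L^b$, which is at least $1$ for a suitable $v\asymp L^{|b|/(1-a)}$. Alternatively, take $v=\lceil2L/((1-a)\log L)\rceil$ and $m=\lceil vL/\ell\rceil$. Then $0\ge x/m\ge-\frac{1-a}2\log L$ and $\rho\to1/a$, so $\Theta\to\infty$. Applying (U) to both choices gives the upper bound.

For the lower bound, let $R=c'\min\{L^{|b|/(1-a)},L/\log L\}$ with $c'$ small. If $v>am$, then $x\ge cL-|b|R\log L>R+v\log v$. If $v\le am$, then $\Theta\le(n/v)^avp=v^{1-a}L^b<1/200$. So (L) applies. \qed

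\subsubsection{Proof of Theorem~\ref{thm:sparse}}

We first show that, uniformly over spread measures $\nu$,
\begin{equation}\label{eq:sparse}
\nu\bigl(\kappa(H)\le\tfrac12\log(np)\bigr)\to0 .
\end{equation}
Put $R_0=\frac12\log(np)$, and consider a graph with $1\le m\le R_0$ and $v\le2R_0$. If $m\le v$, then $\lambda\ge(np/v)^v>e^{R_0}$, so it is not an $R_0$-landmark. If $m>v$, the $\nu$-measure of containing some graph with these parameters is at most
\[
\Bigl(\frac{3n}v\Bigr)^v\Bigl(\frac{6v^2p}m\Bigr)^m\le(18np)^v(6vp)^{m-v}\le(18np)^{R_0}\,6R_0p\le n^{-1/2+o(1)} .
\]
Summing over $(v,m)$ proves \eqref{eq:sparse}, and in particular $D>R_0$. By Lemma~\ref{lem:counts}(ii) and Chebyshev's inequality, the number of triangles in $\ER(n,\gamma p)$ tends to infinity in probability. Hence $D\le3\log(np)$.

Now apply Lemma~\ref{lem:filter} to the triangle filter with $R=2\log(np)$. We have $|W(\Ab)|\ge k$ whp and $\bbE|W(\Ab)|\le(np)^3=o(e^{3R})$. By \eqref{eq:typical}, the expected number of triangles with an atypical node is at most $(np)^3e^{-8R}$. Thus $\bbP(\cE)\to1$.

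Except with probability $1/n$, all degrees are at most $\Delta=2np+10L=n^{o(1)}$. A new triangle in $\Ab^{i,t}$ requires a new neighbor within distance two of $i$ in $\Ab$, or two adjacent new neighbors. This has conditional probability $O(t^2\Delta^2/n)=n^{-1+o(1)}$. As $e^{3R}=n^{o(1)}$, condition \eqref{eq:robust} holds.

Finally, choose one triangle through each selected node, as in Step 4 of the proof of Theorem~\ref{thm:upper}. The same argument shows that whp $S_k\cup\widetilde S_k\subseteq W(\Ab)\cap W(\Yb)$, and Lemma~\ref{lem:filter} gives $\widetilde S_k=S_k$ whp. \qed

\section{Technical Lemmas}\label{app:lemmas}

\subsection{Ranking a filtered set by degree}

Let $R\to\infty$ with $R=o(np)$, and put $B=10\sqrt{Rnp}=o(np)$. Call a node \emph{typical} if neither its degree in $\Ab$ nor its number of neighbors in its own block exceeds its expectation by more than $B$. Since $R\le B/2$, Bernstein's inequality gives, for every set $\phi$ of at most $R$ edges,
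\begin{equation}\label{eq:typical}
\bbP(i\text{ is not typical}\mid\phi\subseteq\Ab)\le2e^{-8R}.
\end{equation}
For a filter $W$, let $\cE$ be the event that $k\le|W(\Ab)|\le e^{3R}$ and all nodes of $W(\Ab)$ are typical. For typical $i$ and an integer $1\le t\le3B$, form $\Ab^{i,t}$ by joining $i$ to $t$ uniformly chosen non-neighbors in its block.

\begin{lem}\label{lem:filter}
Suppose that Assumption~\ref{asm:model} holds with $p\le1/2$, that $\eps R\to0$ and $\bbP(\cE)\to1$, and that
\begin{equation}\label{eq:robust}
\max_{t\le3B}\ \sum_i\bbP\bigl(\cE,\ i\in W(\Ab),\ W(\Ab^{i,t})\ne W(\Ab)\bigr)\to0 .
\end{equation}
Then, for the filtered degree centrality, whp $S_k\subseteq W(\Ab)$ and $\tilde d_i>\tilde d_{i'}$ for all $i\in S_k$ and $i'\in W(\Ab)\setminus S_k$.
\end{lem}

\begin{proof}
On $\cE$, let $d_*$ be the $k$th largest degree in $W(\Ab)$, and let $N_s$ count the nodes $i\in W(\Ab)$ with $d_i\ge d_*-s$. Off $\cE$, put $N_s=0$. We first bound $\bbE N_s$ by a change of measure, which avoids any independence between the filter and the degrees.

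Let $\Top(G)$ be the set of $i\in W(G)$ such that at most $k-1$ other nodes of $W(G)$ have degree at least $d_i(G)$. It has at most $k$ elements. Take an integer $0\le s\le2B$ and put $t=s+2$. Passing to $\Ab^{i,t}$ raises $d_i$ by $t$ and each other degree by at most one. So if $i$ is counted by $N_s$ and $W(\Ab^{i,t})=W(\Ab)$, then $i\in\Top(\Ab^{i,t})$.

Suppose the block of $i$ has $n'$ other nodes and internal edge probability $q$, and that $i$ has $h+t$ neighbors in its block in a graph $G$. Summing over the $\binom{h+t}t$ possible sets of added edges,
\[
\frac{\bbP(i\text{ typical},\ \Ab^{i,t}=G)}{\bbP(\Ab=G)}
\le\bone\{0\le h\le n'q+B\}\prod_{j=1}^t\frac{(h+j)(1-q)}{(n'-h-j+1)q}
\le e^{CtB/(np)},
\]
where $C=C(\gamma)$. With \eqref{eq:robust}, this gives, uniformly in $s\le2B$,
\begin{equation}\label{eq:near}
\bbE N_s\le k\,e^{C(s+2)B/(np)}+o(1).
\end{equation}

Let $s_0=\lceil\delta\sqrt{np/R}\rceil$, where $\delta\to0$ so slowly that $s_0\to\infty$ and $\eps R=o(\delta^2)$. Then $\bbE N_{s_0}\le k+o(1)$. Since $N_{s_0}\ge k$ on $\cE$, we get $N_{s_0}=k$ whp. Also $\bbE N_{js_0}\le2ke^j$ for all $j\ge1$. This follows from \eqref{eq:near} if $js_0\le2B$, and otherwise from $N_{js_0}\le e^{3R}\le e^j$.

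Write $\tilde d_i=\alpha(n-1)+(1-\alpha-\beta)d_i+\xi_i$. Given $\Ab$, for typical $i$, the variable $\xi_i$ is a sum of independent centered terms bounded by $1$, with total variance at most $2\eps np$. By Bernstein's inequality,
\[
\bbP(|\xi_i|\ge js_0/5\mid\Ab)\le2e^{-\omega j}\qquad(j\ge1)
\]
for some $\omega=\omega_n\to\infty$. Define the level of $i\in W(\Ab)$ as the least $j\ge1$ with $d_i\ge d_*-js_0$. On $\cE$, the expected number of nodes with $|\xi_i|\ge js_0/5$, where $j$ is the level of $i$, is at most $\sum_j4ke^{j-\omega j}\to0$.

So whp there is no such node, and level $1$ is exactly $S_k$. For $i\in S_k$ and $i'$ of level $j\ge2$, we then have
\[
\tilde d_i-\tilde d_{i'}>(1-\alpha-\beta)(j-1)s_0-(j+1)s_0/5>0 . \qedhere
\]
\end{proof}

\subsection{The spectral measure of a centrality}

Let $\sigma_{ij}^2=p_{ij}(1-p_{ij})$ and $\chi_{ij}=(A_{ij}-p_{ij})/\sigma_{ij}$. For an edge set $H$, let $\sigma_H$ and $\chi_H$ be the corresponding products. The $\chi_H$ form an orthonormal basis, and we write $\hat g(H)=\bbE[g(\Ab)\chi_H]$.

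The next lemma is the inequality of \citet{KLLM}. We repeat their replacement argument in order to cover unequal edge probabilities.

\begin{lem}\label{lem:hyper}
Suppose that $\hat g(H)=0$ for $|H|>s$, and put $w(T)=\sum_{H\supseteq T}\hat g(H)^2$. Then
\[
\bbE g^4\le72^s\,\bbE g^2\,\max_T\frac{w(T)}{\sigma_T^2}.
\]
\end{lem}

\begin{proof}
For one coordinate, $|\bbE\chi^3|\le1/\sigma$ and $\bbE\chi^4\le1/\sigma^2$. So for real $a,b$ and a uniform sign $z$,
\[
\bbE(a+b\chi)^4\le a^4+8a^2b^2+3b^4/\sigma^2\le\bbE(a+\sqrt2\,bz)^4+3b^4/\sigma^2 .
\]
Applying this to each coordinate in turn, with independent signs $z_{ij}$, gives
\[
\bbE g^4\le\sum_{|T|\le s}\frac{3^{|T|}}{\sigma_T^2}\,\bbE\Bigl(\sum_{H\supseteq T}\hat g(H)\prod_{ij\in H\setminus T}\sqrt2\,z_{ij}\Bigr)^4 .
\]
Bonami's lemma \citep[Chapter~9]{OD} states that $\bbE P^4\le9^d(\bbE P^2)^2$ for a polynomial $P$ of degree $d$ in independent signs. The right side is therefore at most $36^s\sum_Tw(T)^2/\sigma_T^2$. Finally, $\sum_Tw(T)\le2^s\,\bbE g^2$.
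\end{proof}

Given a centrality, let $f_i(\Ab)=\bbP(i\in S_k\mid\Ab)$, so that $0\le f_i\le1$ and $\sum_if_i=k$. Its \emph{spectral measure} is
\[
\nu(H):=\frac1k\sum_{i=1}^n\hat f_i(H)^2 .
\]
Part (ii) below bounds Fourier weights through orbit sizes, an idea that goes back to \citet{BK} and \citet{Fri}.

\begin{lem}\label{lem:spectral}
Under Assumption~\ref{asm:model} with $p\le1/2$, the following hold for large $n$.
\begin{enumerate}
\item[(i)] The measure $\nu$ is spread, and the empty graph has mass at most $k/(\gamma n)$.
\item[(ii)] For $1\le s\le R$, we have $\nu(|H|\le s,\ \kappa(H)>R)\le(kC_0^se^{-R})^{1/4}$, where $C_0=144(2/\gamma)^4$.
\item[(iii)] Every estimator satisfies $(\bbE|\widehat S_k\cap S_k|/k)^2\le\sum_H\nu(H)(1+\eps)^{-|H|}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\sum_{H\supseteq T}\hat f_i(H)^2=\sigma_T^2\,\bbE(\partial_Tf_i)^2$, where $\partial_Tf_i$ is the alternating sum of $f_i$ over the $2^{|T|}$ settings of the edges in $T$. The vector $(f_i)_i$ has Euclidean norm at most $\sqrt k$, so $\sum_i(\partial_Tf_i)^2\le4^{|T|}k$. As $\sigma_T^2\le p^{|T|}$, the measure is spread. By symmetry within blocks, $\bbE f_i\le k/(\gamma n)$, which gives the second assertion.

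(ii) Let $\cH=\{H:|H|\le s,\ \kappa(H)>R\}$. This family is closed under relabeling and under taking subsets. We may assume that it is nonempty, so that $R<L$. Put $g_i=\sum_{H\in\cH}\hat f_i(H)\chi_H$ and $w_i(T)=\sum_{H\supseteq T}\hat g_i(H)^2$. Then $w_i(T)=0$ unless $T\in\cH$, and $\sum_{i,T}w_i(T)\le2^sk$.

Fix $i$ and $T\in\cH$. Let $T^+$ be the graph with edge set $T$ whose vertices are $i$ and the endpoints of $T$. It has $u\le2s+1$ vertices, and $\lambda(T^+)>e^R$ because its cost exceeds $R\ge|T|$. The value $w_i(T)$ is constant on the orbit of $(i,T)$ under block-preserving permutations, and this orbit has at least $(\gamma n/2)^u/|\Aut T^+|$ elements. Since $\sigma_T^2\ge(\gamma p/2)^{|T|}$,
\[
\frac{w_i(T)}{\sigma_T^2}\le\frac{2^sk\,(2/\gamma)^{3s+1}}{\lambda(T^+)}\le2^sk\,(2/\gamma)^{4s}e^{-R}.
\]
Lemma~\ref{lem:hyper} gives $\sum_i\bbE g_i^4\le k^2C_0^se^{-R}$. By H\"older's inequality,
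\[
k\,\nu(\cH)=\sum_i\bbE[f_ig_i]\le\Bigl(\sum_i\bbE f_i^{4/3}\Bigr)^{3/4}\Bigl(\sum_i\bbE g_i^4\Bigr)^{1/4}\le k\,(kC_0^se^{-R})^{1/4}.
\]

(iii) Let $r_{ij}$ be the correlation of $A_{ij}$ and $Y_{ij}$. Conditioning on $A_{ij}$ to compute $\Var Y_{ij}$ gives
\begin{equation}\label{eq:corr}
r_{ij}^{-2}=1+\frac1{(1-\alpha-\beta)^2}\left(\frac{\beta(1-\beta)}{1-p_{ij}}+\frac{\alpha(1-\alpha)}{p_{ij}}\right)\ge1+\eps .
\end{equation}
The variables $\bbE[\chi_H\mid\Yb]$ are orthogonal, with second moments $\prod_{ij\in H}r_{ij}^2\le(1+\eps)^{-|H|}$. Put $h_i=\bbP(i\in\widehat S_k\mid\Yb)$, so that $\sum_ih_i^2\le k$. Then
\[
\bbE|\widehat S_k\cap S_k|=\sum_i\bbE\bigl[h_i\,\bbE[f_i\mid\Yb]\bigr],
\]
and Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Existence of landmarks}

For a graph $F$ with at least one edge, let $\lambda_*(F)$ be the minimum of $\lambda(T)$ over nonempty sets $T$ of its edges, each viewed as a graph without isolated vertices.

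\begin{lem}[Subgraph counts]\label{lem:counts}
\begin{enumerate}
\item[(i)] Let $\nu$ be spread and $0<\eta\le1/2$. The graphs that contain a subgraph with $m\ge v$ and $\Theta(v,m)<\eta/100$ have $\nu$-measure less than $\eta$.
\item[(ii)] Let $F$ have $1\le m\le L$ edges and no isolated vertices. Let $X$ count its copies in $G\sim\ER(n,\theta p)$, where $0<\theta\le1$. For large $n$ and any copy $\phi$ of $F$ in $K_n$,
\[
\frac{\bbE X^2}{(\bbE X)^2}=\frac{\bbE[X\mid\phi\subseteq G]}{\bbE X}\le1+\frac{2(4/\theta)^m}{\lambda_*(F)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) A pair $(v,m)$ with $m\ge v$ contributes at most
\[
(3n/v)^v(3v^2/(2m))^m(4p)^m\le(18\Theta)^m .
\]
The total is at most $\sum_{m\ge3}m(0.18\eta)^m<\eta$.

(ii) Let $T\subseteq\phi$ be nonempty. The fraction of copies of $F$ in $K_n$ that contain $T$ equals the number of copies of $T$ in $F$ divided by the number in $K_n$. It is therefore at most $2^m\cdot2p^{|T|}/\lambda(T)$. For a copy whose edges meet $\phi$ exactly in $T$, conditioning multiplies its probability by $(\theta p)^{-|T|}$. Sum over the at most $2^m$ sets $T$.
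\end{proof}

The next lemma uses a cycle with evenly distributed chords, in the spirit of the balanced graphs of \citet{RV}. The chord endpoints are random, so that the construction yields many graphs.

\begin{lem}[Enlarging a landmark]\label{lem:dense}
Under Assumption~\ref{asm:density}(a), for each $0<\eta\le1/2$ there is $C=C(\gamma,\eta)$ such that the following holds for large $n$. If $1\le m\le\binom v2$, $\max\{m,x(v,m)\}\le R$ and $\Theta(v,m)\ge\eta/100$, then
\[
\bbP\bigl(\kappa(\ER(n,\gamma p/2))\le CR\bigr)\ge1-\eta .
\]
\end{lem}

\begin{proof}
Let $j=j(\gamma,\eta)\ge4$ be a large integer. Put $K=jv$, $\rho=m/v\le K/8$ and $q=\gamma p/2$. We may assume $R\le\gamma L/(2j)$, since otherwise a single vertex suffices. Then $x\le\gamma L/2$ implies $\rho\ge(1-\gamma/2)L/\ell$. As $\ell\le(1-\gamma)L$, we get $1-1/\rho\ge\gamma/2$. So for a suitable $j$,
\[
\Lambda:=\Bigl(\frac nK\Bigr)^{1/\rho}\frac{Kq}\rho=\frac\gamma2\,j^{1-1/\rho}\,\Theta(v,m)\ge\frac{600}\eta .
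\]
Also $8\le K\le L$, and $2\rho^2\le m\le L$ gives $\ell\ge\sqrt{L/2}$. Hence $K^2q\le1$. Every graph with $K$ vertices and $jm$ edges has cost at most $jR$, so it suffices to find one in $G\sim\ER(n,q)$.

\emph{A random graph with $jm$ edges.} Choose distinct nodes $z_1,\dots,z_K$ uniformly, with indices modulo $K$, and join them in a cycle. Put
\[
o_i=\lfloor i(\rho-1)\rfloor-\lfloor(i-1)(\rho-1)\rfloor\le\rho .
\]
Independently for each $i$, add chords from $z_i$ to a uniform $o_i$-subset of $\{z_{i+2},\dots,z_{i+\lceil K/4\rceil+1}\}$. Since $\lceil K/4\rceil+1<K/2$, the resulting graph $H$ is simple and has $\rho K=jm$ edges. An arc of $a<K$ consecutive vertices contains $a-1$ cycle edges and sends out at most $a(\rho-1)+1$ chords. Splitting a vertex set into maximal arcs shows that any $u$ vertices of $H$ span at most $\rho u$ edges.

Given the vertex set, $t<K$ specified pairs all lie on the cycle with probability at most
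\[
\frac{2^t}{(K-1)(K-2)\cdots(K-t)}\le\Bigl(\frac7K\Bigr)^t ,
\]
and the final bound also holds for $t=K$. Given $z_1,\dots,z_K$, any $t$ specified pairs are all chords with probability at most $(4\rho/K)^t$. So a set $T$ of $t$ edges on $u$ vertices has
\[
\bbP(T\subseteq H)\le(K/n)^u(11\rho/K)^t\,\bone\{t\le\rho u,\ u\le K\}.
\]

\emph{Second moment.} Take $H$ independent of $G$, and let $Z=q^{-jm}\,\bbP(H\subseteq G\mid G)$. Then $\bbE Z=1$. With an independent copy $H'$ of $H$,
\[
\bbE Z^2=\bbE q^{-|H\cap H'|}\le\sum_Tq^{-|T|}\bbP(T\subseteq H)^2 .
\]
Put $y=121\rho^2/(K^2q)$. For $u\ge2$ we have $y\ge\rho/u$, so
\[
\sum_{t\le\rho u}\binom{\binom u2}{t}y^t\le\Bigl(\frac{yu}\rho\Bigr)^{\rho u}\Bigl(1+\frac\rho u\Bigr)^{u^2/2}\le\Bigl(\frac{200\rho u}{K^2q}\Bigr)^{\rho u}.
\]
Therefore
\begin{align*}
\Var Z&\le\sum_{u=2}^K\Bigl(\frac{eK^2}{un}\Bigr)^u\Bigl(\frac{200\rho u}{K^2q}\Bigr)^{\rho u}
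=\sum_{u=2}^K\Bigl[e\Bigl(\frac uK\Bigr)^{\rho-1}\Bigl(\frac{200}\Lambda\Bigr)^\rho\Bigr]^u\\
&\le\sum_{u\ge2}(600/\Lambda)^u\le\eta .
\end{align*}
By Chebyshev's inequality, $Z>0$ with probability at least $1-\eta$.
\end{proof}

Lemma~\ref{lem:dense} handles landmarks for which $n^vp^m$ is small. A graph can also be rare because it has many automorphisms. The next lemma removes such symmetry gradually. Call a graph \emph{$\rho$-sparse} if every set of $u$ vertices spans at most $\rho u$ edges.

\begin{lem}[Rewiring]\label{lem:rewire}
Let $\rho\ge1$, and let $F$ be a connected $\rho$-sparse graph on $v$ vertices. There is a sequence of connected $\rho$-sparse graphs on the same vertices that starts at $F$, moves one edge at each step, and ends at a graph with at most $e^{7\rho v}$ automorphisms.
\end{lem}

\begin{proof}
Among the graphs reachable in this way, take one that minimizes $\sum_z\deg(z)^2$. By the max-flow min-cut theorem, a graph is $\rho$-sparse if and only if each edge can split one unit of weight between its endpoints so that no vertex receives more than $\rho$. Fix such a splitting. Call a neighbor $y$ of $z$ \emph{light} if $z$ receives at most $1/2$ from $yz$. At most $2\rho$ neighbors of $z$ are not light.

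Suppose that $y_1,y_2$ are distinct non-adjacent light neighbors of $z$, with $\deg y_1\le\deg z-2$. Let $w\le1/2$ be the weight that $z$ receives from $y_2z$. Replace $y_2z$ by $y_2y_1$, giving weight $w$ to $y_1$. On the edge $y_1z$, shift weight $w$ from $y_1$ to $z$; this is possible because $y_1$ is light. No vertex changes its total, the graph stays connected, and the sum of squared degrees falls. This contradicts minimality.

Hence the light neighbors of degree at most $\deg z-2$ form a clique with $z$, and there are at most $2\rho$ of them. In total, at most $4\rho$ neighbors of $z$ have degree below $\deg z-1$. Let $V_j$ be the set of vertices of degree at least $j$. Counting edges inside $V_{j-1}$ gives $(j-4\rho)|V_j|\le2\rho|V_{j-1}|$. With $\Delta=\lceil8\rho\rceil$, it follows that $|V_{\Delta+i}|\le2^{-i}v$.

Specify an automorphism along a rooted spanning tree. The root has at most $v$ possible images, and each child of $z$ then has at most $\deg z$. So the logarithm of the number of automorphisms is at most
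\[
\log v+v\log\Delta+\sum_{i\ge1}2^{-i}v(\Delta+i)\log(1+i/\Delta)\le v\bigl(4+\log(9\rho)\bigr)\le7\rho v . \qedhere
\]
\end{proof}

\begin{lem}[From spread measures to the random graph]\label{lem:amplify}
Under Assumption~\ref{asm:density}(a), for each $0<\eta\le1/2$ there is $C=C(\gamma,\eta)$ such that the following holds for large $n$. If $R\ge1$ and a spread measure $\nu$ has $\nu(\kappa(H)\le R)\ge\eta$, then
\[
\bbP\bigl(\kappa(\ER(n,\gamma p/2))\le CR\bigr)\ge1-\eta .
\]
In particular, $D\le CR$.
\end{lem}

\begin{proof}
Put $Q=C_1R$, where $C_1=C_1(\gamma,\eta)\ge14$ is so large that $2(8/\gamma)^Re^{-Q}\le\eta$ for all $R\ge1$. We may assume $Q\le L/4$, since otherwise a single vertex suffices. By Lemma~\ref{lem:counts}(i), there is an $R$-landmark $F$, without isolated vertices, in which every subgraph with $m\ge v$ has $\Theta\ge\eta/100$.

If some graph has
\begin{equation}\label{eq:case}
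1\le m\le R,\qquad x\le2Q,\qquad\Theta\ge\eta/100,
\end{equation}
then Lemma~\ref{lem:dense} finishes the proof. Assume that no graph satisfies \eqref{eq:case}.

Put $\rho_0=L/\ell>1$, and let $\cG$ be the class of $\rho_0$-sparse graphs with at most $R$ edges and with $1\le v\le2R$ vertices. Being $\rho_0$-sparse means that every subgraph has $x\ge0$. We have $F\in\cG$, because a subgraph of $F$ with $x<0$ would have $m>v$ and would satisfy \eqref{eq:case}. Moreover,
\begin{equation}\label{eq:gap}
x>2Q\quad\text{for every member of }\cG .
\end{equation}
Indeed, if $m<v$, then $x\ge L>2Q$. If $m\ge v$, then $\Theta\ge1/2$ by \eqref{eq:Theta2}, and \eqref{eq:case} must fail.

Choose $F_0\in\cG$ with $\lambda(F_0)\le e^Q$ and with $v+m$ as small as possible; $F$ is one candidate. The graph $F_0$ has an edge, because $Q<L$. It is also connected. Otherwise its $c\ge2$ components would each have $\lambda>e^Q$ by minimality, and $\lambda(F_0)>e^{cQ}/c!\ge e^Q$, since $c\le2R\le e^Q$. Finally, $x(F_0)\le Q+v\log v\le vL/2$, which gives $\rho_0v\le2m\le2R$.

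Apply Lemma~\ref{lem:rewire} to $F_0$ with $\rho_0$. All graphs in the sequence belong to $\cG$. By \eqref{eq:gap}, the last one has $\log\lambda>2Q-14R\ge Q$. Let $F'$ be the first one with $\lambda(F')>e^Q$. Adding or deleting an edge changes $|\Aut|$ by a factor of at most $v^2$, because the two groups share the stabilizer of that pair of vertices. Hence $\lambda(F')\le v^4e^Q$, and $F'$ has cost at most $Q+8R$.

Every proper subgraph of $F'$ lies in $\cG$ and has a smaller value of $v+m$ than $F_0$. So $\lambda_*(F')>e^Q$. By Lemma~\ref{lem:counts}(ii) and Chebyshev's inequality, $\ER(n,\gamma p/2)$ contains $F'$ with probability at least $1-2(8/\gamma)^Re^{-Q}\ge1-\eta$. The bound on $D$ follows because adding edges cannot increase $\kappa$.
\end{proof}

\end{document}
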